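\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathit{Reg}}

\begin{document}

\title{Online Service Caching and Routing at the Edge: Nearly Tight Regret for Integer Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server with limited computation power must cache at most $Z$ of $N$ services before it sees the requests, and it pays $\beta$ for each installation. Fan, Hou, Mai, and Benmohamed proved $O(\sqrt T)$ regret over $T$ time slots for the fractional relaxation of this problem, with a constant that grows polynomially in $N$. We bound the regret of the integer problem itself from both sides. With the load and latency parameters fixed, we obtain regret $O(\sqrt{(1+\beta)ZT})$ for fractional caches and $O(\sqrt{(1+\beta Z)ZT})$ for integer caches, uniformly in $N$. Using locally decodable codes, we show that the second bound is optimal up to a factor $Z^{o(1)}$ for every computation latency function, provided that the server can be overloaded. Thus, integrality raises the regret by a factor $Z^{1/2-o(1)}$, in contrast to caching with linear costs. Our fractional algorithm takes nearly linear time per slot. Our integer algorithm solves one offline instance per slot, and no polynomial-time algorithm has a comparable guarantee unless $\mathrm{NP}=\mathrm{RP}$.
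\end{abstract}

\section{Introduction}
\label{section:introduction}

Edge servers shorten the response time of mobile applications by running services close to their users. Operating such a server involves three difficulties. It stores only a few services, and replacing one is expensive. It slows down as its load grows. Finally, it must choose its services before the demand is known.

Fan \textit{et al.} \cite{fan2022} introduced a model with all three features. Their main result \cite[Theorem~2]{fan2022} is that an online gradient method, OCR, has regret $O(\sqrt T)$ against the static cache of the most popular services, with popularity weighted by forwarding latency. With the best step size, their proof gives
\begin{equation}
O\Big(\sqrt{Wd\,(Wd+\beta\sqrt N)\,ZT}\Big), \label{eq:old}
\end{equation}
where $W$ bounds the total arrival rate and $d$ bounds the forwarding latency. However, OCR caches fractions of services. For its integer variant, \cite{fan2022} bounds the installation cost but not the regret.

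Integer caching is well understood when the cost is linear, that is, when there is no congestion. Paschos \textit{et al.} \cite{paschos2019}, Bhattacharjee \textit{et al.} \cite{bhattacharjee2020}, and Si Salem \textit{et al.} \cite{salem2021} give upper and lower regret bounds. With fetching costs, Mukhopadhyay and Sinha \cite{mukhopadhyay2021} improve the $\tilde O(Z\sqrt T)$ bound of Daniely and Mansour \cite{daniely2019} to $\tilde O(\sqrt{ZT})$. A sequel to \cite{fan2022} bounds the dynamic regret of an integer policy, again for linear costs \cite{fan2023}. For a class of nonlinear rewards, Si Salem \textit{et al.} \cite{salem2024} round fractional solutions online, but they compete only with a constant fraction of the optimal reward. The best guarantee that we know for the integer problem of \cite{fan2022} comes from treating every cache as an expert and using an algorithm that rarely switches \cite{kalai2005,geulen2010}. For fixed load and latency parameters, it is $O(\sqrt{(1+\beta Z)ZT\ln(eN/Z)})$. This bound grows with $N$ and is linear in $Z$, whereas the lower bounds inherited from linear costs grow as $\sqrt Z$.

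In this paper, we show that the growth in $N$ can be removed and that the linear growth in $Z$ essentially cannot. Let $g$ be the largest latency that the server can save in one slot, and let $\rho\ge1$ be the factor by which the arrivals can exceed its largest useful load; both are defined in Section~\ref{section:model}. Put
\begin{align}
\ell&:=1+\ln\min\{\rho,N/Z\},\nonumber\\
R(b)&:=\min\Big\{gT,\sqrt{g(g+b)Z\ell T}\Big\}. \label{eq:R}
\end{align}
Against the best static cache in hindsight, which is a stronger benchmark than that of \cite{fan2022}, we prove the following.
\begin{itemize}
\item A fractional algorithm has regret at most $8R(\beta)$ (Theorem~\ref{thm:frac}). This improves \eqref{eq:old}.
\item An integer algorithm has regret at most $6R(\beta Z)$ (Theorem~\ref{thm:int}).
\item Every integer algorithm has regret at least $R(\beta)/20$ (Theorem~\ref{thm:basic}). Hence, the minimax regret is $\Theta(R(\beta Z))$ when $\beta Z=O(g)$ or $Z=O(1)$.
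\item If $\rho$ is bounded away from $1$, every integer algorithm has regret at least $Z^{-o(1)}R(\beta Z)$, uniformly in all other parameters (Theorem~\ref{thm:code}).
\end{itemize}
The lower bounds assume $N\ge2Z$ and use equal forwarding latencies. The last one is our main technical contribution. Congestion lets an adversary reward parities of caching decisions. It can then make the good caches the words of an error-correcting code, so that reacting to one bit of new information requires many installations.

Section~\ref{section:model} describes the model. Sections~\ref{sec:algorithm} and~\ref{section:integral} treat fractional and integer caches, respectively. Section~\ref{section:lower} proves the lower bounds, and Section~\ref{section:conclusion} states what remains open.

\section{System Model}
\label{section:model}

\subsection{Service Caching and Processing}

We use the model of \cite{fan2022}. There are $N$ services, a storage limit $Z\le N$, and $T$ slots. Before slot $t$, the server chooses a cache $X_t=[x_{1,t},\dots,x_{N,t}]\in[0,1]^N$ with $\sum_nx_{n,t}\le Z$. Initially, $X_0=0$. A cache is \emph{integer} if it lies in $\{0,1\}^N$, and we then identify it with a set $S$ of services. An \emph{integer algorithm} is a possibly randomized online algorithm that uses only integer caches. For a vector $v$, we write $v(S):=\sum_{n\in S}v_n$ and $\|v\|_+:=\sum_n\max\{v_n,0\}$.

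In slot $t$, the server observes arrival rates $\lambda_{n,t}\ge0$ with $\sum_n\lambda_{n,t}\le W$. It processes an amount $u_n\in[0,\lambda_{n,t}x_{n,t}]$ of the requests for service $n$ and forwards the rest. A forwarded request has latency $d_n$. A processed request has latency $C(s)$, where $s=\sum_nu_n$ is the load. The function $C$ is convex, differentiable, and strictly increasing, with $0\le C(0)\le d_n$.

\subsection{Cost and Problem Formulation}

Under optimal routing, the total latency in slot $t$ is $G_t(X_t)=\sum_n\lambda_{n,t}d_n-F_t(X_t)$, where
\begin{equation}
F_t(X):=\max_{0\le u_n\le\lambda_{n,t}x_n}\Big\{\sum_nd_nu_n-sC(s)\Big\} \label{eq:F}
\end{equation}
is the \emph{saving}. The installation cost is $\beta\|X_t-X_{t-1}\|_+$. The arrival sequence is arbitrary but fixed in advance, and all other parameters are known. The regret of an algorithm $\xi$ is
\begin{align*}
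\Reg(\xi):={}&\max_{|S|\le Z}\sum_{t=1}^TF_t(S)\\
&-\E\sum_{t=1}^T\big(F_t(X_t)-\beta\|X_t-X_{t-1}\|_+\big).
\end{align*}
The benchmark in \cite{fan2022} is one particular set $S$, namely the $Z$ services with the largest $d_n\sum_t\lambda_{n,t}$. Our upper bounds therefore hold for that definition as well.

Let $d:=\max_nd_n$ and $D:=d-C(0)$. We assume $D>0$, since otherwise nothing can be saved. The marginal latency $J(s):=C(s)+sC'(s)$ is continuous, strictly increasing, and unbounded, so there is a unique $s^*>0$ with $J(s^*)=d$. Define
\begin{equation*}
s_0:=\min\{W,s^*\},\quad g:=s_0\big(d-C(s_0)\big),\quad\rho:=W/s_0.
\end{equation*}
We say that the server \emph{can be overloaded} if $\rho>1$. When all $d_n$ are equal, this is exactly the case in which optimal routing may forward a request for a cached service.

Our algorithms use the step size
\begin{equation*}
\eta(b):=\tfrac12\sqrt{Z\ell/(g(g+b)T)}
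\end{equation*}
with $b=\beta$ or $b=\beta Z$. If $R(b)=gT$, they keep the cache empty, which has regret at most $gT$ by Theorem~\ref{thm:routing}(a) below. Otherwise, $gT>(g+b)Z\ell$, and $\eta=\eta(b)$ satisfies
\begin{equation}
\begin{gathered}
2g\eta\le1,\qquad\beta Z\le R(b),\\
Z\ell/\eta=2R(b),\qquad\eta g(g+b)T=R(b)/2.
\end{gathered}\label{eq:eta}
\end{equation}
We consider only this second case in the upper bound proofs.

\section{Online Algorithm}
\label{sec:algorithm}

\subsection{Optimal Routing}

We first collect the properties of \eqref{eq:F} that both algorithms need. Let $\bar\lambda_{n,t}:=\min\{\lambda_{n,t},s_0\}$ and $w_{n,t}:=D\bar\lambda_{n,t}$. Let $\bar F_t$ be defined by \eqref{eq:F} with the rates $\bar\lambda_{n,t}$. Part (b) below uses the gradient formula of \cite[Theorem~1]{fan2022}.

\begin{theorem}\label{thm:routing}
The following statements hold in every slot $t$.
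\begin{enumerate}[(a)]
\item $F_t$ is nondecreasing, $0\le\bar F_t\le F_t\le g$, and $\bar F_t=F_t$ on integer caches. Also, $Ds_0\le2g$, so $w_{n,t}\le2g$ and $\sum_nw_{n,t}\le2g\rho$.
\item Let $s$ be the optimal load in $\bar F_t(X)$, and let $\nu_n:=\bar\lambda_{n,t}\max\{d_n-J(s),0\}$. Then $\nu_n\le w_{n,t}$, $\langle\nu,X\rangle\le g$, and $\bar F_t(X')-\bar F_t(X)\le\langle\nu,X'-X\rangle$ for all $X'$.
\item For each set $S$, there is a vector $v^S$ supported on $S$ such that $0\le v^S_n\le w_{n,t}$, $v^S(S)=F_t(S)$, and $v^S(S')\le F_t(S')$ for all sets $S'$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
At an optimum of \eqref{eq:F}, we have $d_n\ge J(s)$ if $u_n>0$, and $d_n\le J(s)$ if $u_n$ is below its upper limit. In particular, $s\le s_0$.

For (a), the bound $s\le s_0$ shows that truncating the rates does not affect an integer cache. It also gives $F_t\le g$, because $s(d-C(s))$ increases on $[0,s^*]$. Monotonicity and $0\le\bar F_t\le F_t$ are immediate. By convexity, $C(0)\ge C(s^*)-s^*C'(s^*)=2C(s^*)-d$. Hence, $D\le2(d-C(s^*))\le2(d-C(s_0))=2g/s_0$.

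For (b), $\nu_n\le w_{n,t}$ follows from $J(s)\ge C(0)$. Let $u$ and $u'$ be optimal for $X$ and $X'$. Since $sC(s)$ is convex,
\begin{equation*}
\bar F_t(X')-\bar F_t(X)\le\sum_n(d_n-J(s))(u'_n-u_n).
\end{equation*}
Here $(d_n-J(s))u'_n\le\nu_nx'_n$, and the optimality conditions give $(d_n-J(s))u_n=\nu_nx_n$. This proves the last claim. Taking $X'=0$ gives $\langle\nu,X\rangle\le g$.

For (c), let $u$ be optimal for $S$, and set $v^S_n:=u_n(d_n-C(s))$. This is nonnegative because $J(s)\ge C(s)$, and it is at most $w_{n,t}$ because $u_n\le\bar\lambda_{n,t}$. The entries sum to $F_t(S)$. The restriction of $u$ to $S'$ is feasible for $S'$ and has load at most $s$, so it saves at least $v^S(S')$.
\end{IEEEproof}

\subsection{Online Service Caching}

Algorithm~\ref{alg:frac} is mirror ascent with a shifted entropy, a regularizer used by Buchbinder \textit{et al.} \cite{buchbinder2012}; see \cite{salem2021} for mirror descent in linear caching. We match the shift to the overload factor. Below, $[\cdot]_0^1$ denotes clipping to $[0,1]$.

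\begin{algorithm}
\caption{Fractional Caching and Routing (FCR)}\label{alg:frac}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Initialize:}}
\REQUIRE $\eta\gets\eta(\beta)$, $\delta\gets1/\rho$, $x_{n,1}\gets Z/N$ for all $n$
\FOR{$t=1,2,\dots,T$}
\STATE Observe the arrivals and route them optimally.
\STATE Compute $\nu$ at $X_t$ as in Theorem~\ref{thm:routing}(b).
\STATE $\tilde x_n\gets(x_{n,t}+\delta)e^{\eta\nu_n}-\delta$ for all $n$.
\STATE $x_{n,t+1}\gets[(\tilde x_n+\delta)e^{-\mu}-\delta]_0^1$, where $\mu\ge0$ is chosen so that $\sum_nx_{n,t+1}=Z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A suitable $\mu$ exists because the sum in line~5 is continuous in $\mu$, is at least $Z$ at $\mu=0$, and vanishes for large $\mu$.

\begin{theorem}\label{thm:frac}
For every arrival sequence, $\Reg(\mathrm{FCR})\le8R(\beta)$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:routing} and \eqref{eq:eta} give
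\begin{equation}
\nu_n\le2g,\quad\eta\nu_n\le1,\quad\sum_n(x_{n,t}+\delta)\nu_n\le3g. \label{eq:local}
\end{equation}
Consider the Bregman divergence
\begin{equation*}
\mathcal D(X',X):=\sum_n\Big((x'_n+\delta)\ln\frac{x'_n+\delta}{x_n+\delta}-x'_n+x_n\Big).
\end{equation*}
Line~5 is the $\mathcal D$-projection of $\tilde X$ onto $\{X\in[0,1]^N:\sum_nx_n=Z\}$. Let $X^o$ be a best static integer cache, which we may take to have size $Z$. The Pythagorean inequality gives $\mathcal D(X^o,\tilde X)\ge\mathcal D(X^o,X_{t+1})$. Direct calculation gives
\begin{equation*}
\eta\langle\nu,X^o-X_t\rangle=\mathcal D(X^o,X_t)-\mathcal D(X^o,\tilde X)+\mathcal D(X_t,\tilde X),
\end{equation*}
and \eqref{eq:local} gives
\begin{equation*}
\mathcal D(X_t,\tilde X)=\sum_n(x_{n,t}+\delta)(e^{\eta\nu_n}-1-\eta\nu_n)\le6\eta^2g^2.
\end{equation*}
Moreover,
\begin{equation*}
\mathcal D(X^o,X_1)\le Z(1+\delta)\ln\frac{1+\delta}{Z/N+\delta}\le2Z\ell.
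\end{equation*}
By Theorem~\ref{thm:routing}(a) and (b), $F_t(X^o)-F_t(X_t)\le\langle\nu,X^o-X_t\rangle$. Summing over $t$ bounds the latency part of the regret by $2Z\ell/\eta+6\eta g^2T$.

Next, $\mu\ge0$ and $\tilde x_n\ge x_{n,t}\ge0$ imply $x_{n,t+1}\le\tilde x_n$. Thus,
\begin{equation*}
\|X_{t+1}-X_t\|_+\le\sum_n(x_{n,t}+\delta)(e^{\eta\nu_n}-1)\le6\eta g.
\end{equation*}
Including the first installation, the regret is at most $2Z\ell/\eta+6\eta g(g+\beta)T+\beta Z$, which is at most $8R(\beta)$ by \eqref{eq:eta}.
\end{IEEEproof}

Since $g\ell\le g\rho\le Wd$, we have $R(\beta)\le\sqrt{Wd(Wd+\beta)ZT}$. Thus, Theorem~\ref{thm:frac} removes $\sqrt N$ from \eqref{eq:old}. It also reduces the growth in $W$, for $W>s^*$, from linear to $\sqrt{\ln W}$.

As for complexity, routing is done by the linear-time procedure of \cite{fan2022}. The sum in line~5 is piecewise linear in $e^{-\mu}$ with at most $2N$ breakpoints, so each slot takes $O(N\log N)$ operations.

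\section{Randomized Algorithm for Service Caching}
\label{section:integral}

\subsection{Randomized Algorithm}

A rounding rule that sees only the fractional caches cannot preserve the regret. Take $N=4$, $Z=2$, $W=2s^*$, and equal $d_n$. Request the same two services at rate $s^*$ each in every slot. FCR stays at $[\frac12,\frac12,\frac12,\frac12]$ and saves $g$ per slot, whichever pair is requested. Every integer cache misses at least one of the six pairs entirely. Hence, for some pair, the rounded policy has regret at least $gT/6$.

We therefore choose integer caches directly, by following the perturbed leader \cite{kalai2005}. Suggala and Netrapalli \cite{suggala2020} analyze linear perturbations of nonconvex objectives, with bounds polynomial in the dimension. Our analysis translates the noise toward the current optimizer, as Neel \textit{et al.} \cite{neel2020} do to prove differential privacy. Two choices remove the dimension here: we translate by the vector $v^S$ of Theorem~\ref{thm:routing}(c), and we truncate the noise. Let $\Phi_t:=\sum_{\tau\le t}F_\tau$, with $\Phi_0=0$.

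\begin{algorithm}
\caption{Integer Caching and Routing (ICR)}\label{alg:int}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Initialize:}}
\REQUIRE $\eta\gets\eta(\beta Z)$, $M\gets\eta^{-1}\ln(1+\rho)$
\STATE Draw $\theta_1,\dots,\theta_N$ independently from $[0,M]$, each with density proportional to $e^{-\eta\theta_n}$.
\FOR{$t=1,2,\dots,T$}
\STATE Cache $S_t\gets\arg\max_{|S|=Z}\{\theta(S)+\Phi_{t-1}(S)\}$.
\STATE Observe the arrivals and route them optimally.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The maximizer in line~3 is almost surely unique. We define $S_{T+1}$ by the same rule.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:int}
For every arrival sequence, $\Reg(\mathrm{ICR})\le6R(\beta Z)$.
\end{theorem}

\begin{IEEEproof}
We first show that
\begin{equation}
\Pr[S_{t+1}\ne S_t]\le5\eta g. \label{eq:stable}
\end{equation}
Let $\mathcal B$ be the set of noise vectors with $0\le\theta_n\le M-w_{n,t}$ for all $n$. Since $e^{\eta M}=1+\rho$ and $\eta w_{n,t}\le1$,
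\begin{equation*}
\Pr[\theta\notin\mathcal B]\le\sum_n\frac{e^{\eta w_{n,t}}-1}{\rho}\le\frac{2\eta}{\rho}\sum_nw_{n,t}\le4\eta g.
\end{equation*}
For $|S|=Z$, let $\mathcal B_S$ consist of those $\theta\in\mathcal B$ for which $S$ is the unique maximizer of $\theta(\cdot)+\Phi_t(\cdot)$. Take $\theta\in\mathcal B_S$, and set $\theta':=\theta+v^S\in[0,M]^N$. For every other set $S'$ of size $Z$, Theorem~\ref{thm:routing}(c) gives
\begin{align*}
&\theta'(S)+\Phi_t(S)-\theta'(S')-\Phi_t(S')\\
&\qquad>v^S(S)-v^S(S')\ge\max\{0,F_t(S)-F_t(S')\}.
\end{align*}
So, under the noise $\theta'$, the set $S$ is the unique maximizer for both $\Phi_t$ and $\Phi_{t-1}$. That is, $S_t=S_{t+1}=S$. The translation by $v^S$ multiplies the noise density by $e^{-\eta F_t(S)}\ge e^{-\eta g}$. Therefore,
\begin{equation*}
\Pr[S_t=S_{t+1}=S]\ge e^{-\eta g}\Pr[\theta\in\mathcal B_S].
\end{equation*}
Summing over $S$ gives $\Pr[S_t=S_{t+1}]\ge e^{-\eta g}\Pr[\theta\in\mathcal B]$, and \eqref{eq:stable} follows.

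Next, induction on $T$ yields the usual be-the-leader inequality
\begin{equation*}
\theta(S_1)+\sum_{t=1}^TF_t(S_{t+1})\ge\max_{|S|=Z}\{\theta(S)+\Phi_T(S)\}.
\end{equation*}
Its right side is at least $\max_{|S|\le Z}\Phi_T(S)$. When $S_{t+1}\ne S_t$, we have $F_t(S_{t+1})-F_t(S_t)\le g$, and the installation cost is at most $\beta Z$. Hence,
\begin{equation*}
\Reg(\mathrm{ICR})\le\E\,\theta(S_1)+5\eta g(g+\beta Z)T+\beta Z.
\end{equation*}

It remains to bound the first term. On the one hand, $\theta(S_1)\le ZM\le Z(1+\ln\rho)/\eta$. On the other hand, $\Pr[\theta_n>y]\le e^{-\eta y}$ for $y\ge0$. With $y=\eta^{-1}\ln(N/Z)$, this gives
\begin{equation*}
\E\,\theta(S_1)\le Zy+\sum_n\E\max\{\theta_n-y,0\}\le Zy+Z/\eta.
\end{equation*}
Thus, $\E\,\theta(S_1)\le Z\ell/\eta$, and \eqref{eq:eta} completes the proof.
\end{IEEEproof}

Finally, we consider complexity. Line~3 can be carried out by enumeration in $N^{O(Z)}$ operations. A reduction from the offline problem shows that polynomial time is unlikely to suffice, even for the benchmark of \cite{fan2022}, which is itself easy to compute.

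\begin{theorem}\label{thm:hard}
Let $C(s)=s$ and $d_n=W=2$, and fix $\beta\ge0$, $c>0$, and $\delta\in(0,1)$. Suppose that an integer algorithm runs in time polynomial in $N$ and $T$ and has regret at most $N^cT^{1-\delta}$ against the benchmark of \cite{fan2022}. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{IEEEproof}
Here $s^*=g=1$. We test whether a graph with $N$ vertices and $m$ edges has a vertex cover of size $Z$. Run the first $T_0$ slots of the algorithm with horizon $T=T_0+Z(T_0+1)$. In each slot, request both ends of an independent uniform edge at rate $1$. Accept if one of the caches is a vertex cover. This test never accepts wrongly.

Suppose that a cover $S$ of size $Z$ exists. For the analysis, complete the sequence by requesting each vertex of $S$ alone, at rate $1$, for $T_0+1$ slots. Then $S$ is the benchmark, and it attains the maximum saving $1$ in every slot. If the test accepts with probability below $1/2$, the algorithm loses at least $1/(2m)$ in expectation in each of the first $T_0$ slots. For a suitable $T_0$ polynomial in $N$, we have $T_0/(2m)>N^cT^{1-\delta}$, a contradiction.
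\end{IEEEproof}

\section{Lower Bounds}
\label{section:lower}

The proof of Theorem~\ref{thm:int} charges $\beta Z$ for every change of cache. In this section, we show that this charge is nearly unavoidable, whatever the running time.

\subsection{Setup}

Throughout this section, $N\ge2Z$ and $d_n=d$ for all $n$. Then $F_t(X)=\varphi(\sum_n\lambda_{n,t}x_n)$, where
\begin{equation*}
\varphi(y):=\max_{0\le s\le y}s(d-C(s)).
\end{equation*}
Let $L:=\max\{1,\lfloor\log_2\min\{\rho,N/Z\}\rfloor\}$, so that $2^LZ\le N$ and $\ell\le3L$. We arrange services in at most $Z$ \emph{groups}. Group $j$ consists of the services $(j,y)$ with $y\in\{\pm1\}^L$. We write $[k]:=\{1,\dots,k\}$.

Both lower bounds divide time into blocks, as is standard for switching costs \cite{geulen2010,altschuler2018}. The next lemma isolates what we need from a single block.

\begin{lemma}\label{lem:block}
For each $i\in[k]$ and $\sigma\in\{\pm1\}$, fix a distribution of admissible arrival vectors, with expected saving $f_{i,\sigma}(\cdot)$. Let $\mathcal X$ be a family of caches. Suppose that there are numbers $f_0$, $\gamma>0$, $\kappa>0$, $\zeta\ge0$ and functions $\bar f_{i,\sigma}\ge f_{i,\sigma}$ on $\mathcal X$ such that:
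\begin{enumerate}[(i)]
\item $\frac1{2k}\sum_{i,\sigma}\bar f_{i,\sigma}(X)\le f_0+\zeta$ for $X\in\mathcal X$;
\item $\bar f_{i,\sigma}(X')-\bar f_{i,\sigma}(X)\le\kappa\|X'-X\|_+$ for $X,X'\in\mathcal X$;
\item for each $u\in\{\pm1\}^k$, some integer cache $S_u$ has $f_{i,\sigma}(S_u)=f_0+\gamma\sigma u_i$ for all $i,\sigma$.
\end{enumerate}
Then every algorithm with caches in $\mathcal X$ has regret at least
\begin{equation*}
\frac\gamma4\min\Big\{T,\sqrt{kT\max\{1,\beta/\kappa\}}\Big\}-\zeta T
\end{equation*}
on some arrival sequence, even if its first cache is free.
\end{lemma}

\begin{IEEEproof}
Let $B:=\min\{T,1+\lfloor\beta/\kappa\rfloor\}$. Form $n_B:=\lfloor T/B\rfloor\ge T/(2B)$ blocks of $B$ slots, and send no requests in the remaining slots. Give each block an independent uniform label $(i,\sigma)$. Draw its arrivals independently from the corresponding distribution.

Consider one block. Let $X$ be the cache in its first slot, and let $I$ be the total amount installed in its other slots. Given the label, each cache $X_t$ is independent of the arrivals in slot $t$, and $\|X_t-X\|_+\le I$. By (ii), the expected saving minus installation cost in the block is at most
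\begin{equation*}
\E\big[B\bar f_{i,\sigma}(X)+(B-1)\kappa I-\beta I\big].
\end{equation*}
Since $(B-1)\kappa\le\beta$ and $X$ is independent of the label, (i) bounds this by $B(f_0+\zeta)$.

Let $V_i$ be the sum of the signs of the blocks with index $i$, and choose $u$ with $u_iV_i=|V_i|$. By (iii), the expected total saving of $S_u$ is $Bn_Bf_0+B\gamma k\,\E|V_1|$. With $\mu:=n_B/k$, we have $\E V_1^2=\mu$ and $\E V_1^4\le\mu+3\mu^2$. H\"older's inequality gives
\begin{equation*}
\E|V_1|\ge\frac{(\E V_1^2)^{3/2}}{(\E V_1^4)^{1/2}}\ge\frac12\min\{\mu,\sqrt\mu\}.
\end{equation*}
Hence, the expected regret is at least $\frac\gamma4\min\{T,\sqrt{kBT}\}-\zeta T$. Either $B=T$ or $B\ge\max\{1,\beta/\kappa\}$, and the claim follows in both cases.
\end{IEEEproof}

\subsection{A Bound for All Loads}

Our first bound extends the $\Omega(\sqrt{ZT})$ bounds for linear caching \cite{paschos2019,bhattacharjee2020} to include $\beta$ and $\ell$.

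\begin{theorem}\label{thm:basic}
Every integer algorithm has regret at least $R(\beta)/20$ on some arrival sequence. Every fractional algorithm has regret at least $R(\beta)/20-(Ds_0-g)T$ on some arrival sequence.
\end{theorem}

\begin{IEEEproof}
Use $Z$ groups and the $k=ZL$ indices $i=(j,l)$. For the label $(i,\sigma)$, request every service in $A_{i,\sigma}:=\{(j,y):y_l=\sigma\}$ at rate $s_0$. The total rate is $2^{L-1}s_0\le W$.

Set $\bar f_{i,\sigma}(X):=gX(A_{i,\sigma})+\zeta$. For integer caches, the saving is $g$ if the cache meets $A_{i,\sigma}$ and is $0$ otherwise, so $\bar f_{i,\sigma}\ge f_{i,\sigma}$ with $\zeta=0$. For fractional caches, the saving is at most $\min\{g,Ds_0X(A_{i,\sigma})\}$, so $\zeta=Ds_0-g$ suffices.

Each service lies in at most $L$ of the $2ZL$ sets $A_{i,\sigma}$. Thus, (i) holds with $f_0=g/2$, and (ii) holds with $\kappa=g$. Caching the service $(j,(u_{j,l})_{l\in[L]})$ in each group $j$ gives (iii) with $\gamma=g/2$. Now apply Lemma~\ref{lem:block}, using $L\ge\ell/3$, $\max\{1,\beta/g\}\ge(g+\beta)/(2g)$, and $8\sqrt6<20$.
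\end{IEEEproof}

For given $g$, $s_0$, and $r\ge1$, the choice $C(s)=\frac g{rs_0}(s/s_0)^r$ and $d=\frac{(r+1)g}{rs_0}$ has $s^*=s_0$ and $Ds_0-g=g/r$. Letting $r$ grow shows that Theorem~\ref{thm:frac} is optimal, up to a constant, among bounds that depend only on $g,\rho,\beta,N,Z,T$.

\subsection{A Nearly Tight Bound under Overload}

We now assume $\rho>1$, so that $s_0=s^*$, and we put $\varepsilon:=\min\{1,\rho-1\}$. The plan is to spread each index $i$ over all groups. This lowers $\kappa$ from $g$ to $g/Z$, while $k$ and $\gamma$ lose only factors $Z^{o(1)}$. A related link between locally decodable codes and functions with small influences was found by Bri\"et \textit{et al.} \cite{briet2017} outside online learning.

We need two ingredients. The first is the classical Reed--Muller code with its smooth local decoder \cite{katz2000,yekhanin2012}. We include the proof to fix the parameters.

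\begin{lemma}\label{lem:code}
Let $m\ge1$ and $z\ge2^m$ be integers. There are integers $1\le q\le z^{1/m}$ and $z/(4m)^m\le k_0\le z$, a map $\mathrm{Enc}:\{\pm1\}^{k_0}\to\{\pm1\}^z$, and random $q$-element sets $Q_o\subseteq[z]$, $o\in[k_0]$, such that for all $u$, $o$, and $j$,
\begin{equation*}
\prod_{j'\in Q_o}\mathrm{Enc}(u)_{j'}=u_o\ \text{ always},\qquad\Pr[j\in Q_o]\le\frac{4q}z.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $p$ be the largest power of two with $p^m\le z$. Let $\mathbb F$ be the field with $p$ elements, and set $q:=p-1$. Choose $H\subseteq\mathbb F$ of size $\lfloor(p-2)/m\rfloor+1\ge p/(2m)$, and identify $[k_0]$ with $H^m$. Since $(2p)^m>z$, we have $k_0\ge z/(4m)^m$.

Given $u$, interpolation on $H^m$ yields a polynomial $P$ of total degree at most $m(|H|-1)\le p-2$, with $P(o)=0$ if $u_o=1$ and $P(o)=1$ otherwise. Fix an additive character $\chi:\mathbb F\to\{\pm1\}$ with $\chi(1)=-1$. Fix a map $\pi:[z]\to\mathbb F^m$ whose fibers all have size at least $\lfloor z/p^m\rfloor\ge z/(2p^m)$. Set $\mathrm{Enc}(u)_j:=\chi(P(\pi(j)))$.

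To sample $Q_o$, choose a uniform nonzero $v\in\mathbb F^m$, and take a uniform element of $\pi^{-1}(o+xv)$ for each nonzero $x\in\mathbb F$. A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F$. Hence, $P(o)=\sum_{x\ne0}P(o+xv)$, and applying $\chi$ gives the product formula. Finally, $\Pr[j\in Q_o]\le\frac q{p^m-1}\cdot\frac{2p^m}z\le\frac{4q}z$.
\end{IEEEproof}

The second ingredient shows that saturation makes the saving correlate with a parity. Let $\psi(y):=1-\varphi(s^*y)/g\in[0,1]$. Then
\begin{equation}
\psi(y)\ge(1-y)^2\text{ on }[0,1],\qquad\psi(y)=0\text{ for }y\ge1. \label{eq:psi}
\end{equation}
Indeed, $g=(s^*)^2C'(s^*)$, and convexity gives $d-C(s)\le(2s^*-s)C'(s^*)$. Thus, $\varphi(s^*y)\le gy(2-y)$ on $[0,1]$.

No further smoothness of $C$ is needed. We average over the step of a finite difference, as in proofs of the Jackson--Stechkin inequality \cite{foucart2009}.

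\begin{lemma}\label{lem:parity}
There is an absolute constant $c_0>0$ with the following property. For every integer $q\ge1$, there are $0<a\le\varepsilon/(2q)$ and $0\le b\le1+\varepsilon/2$ such that
\begin{equation*}
\Gamma:=\sum_{n=0}^q(-1)^np_n\psi(b+na),\qquad p_n:=2^{-q}\binom qn,
\end{equation*}
satisfies $|\Gamma|\ge c_0\varepsilon^6q^{-7}$.
\end{lemma}

\begin{IEEEproof}
Fix a smooth probability density $\omega$ with compact support in $(0,1)$, and let $K:=\max\{1,\int|\omega'''|\}$. Put
\begin{equation*}
r:=\lfloor q/2\rfloor,\qquad a_0:=\frac\varepsilon{2q},\qquad h:=\frac{a_0^3}{8K}.
\end{equation*}
Extend $\psi$ by $1$ to negative arguments, and define
\begin{equation*}
\psi_n(y):=\int\psi\big(y+(n-r)a_0x\big)\,\omega(x)\,dx.
\end{equation*}
Then $\psi_r=\psi$. For $n\ne r$, the function $\psi_n$ is the convolution of $\psi$ with a rescaled copy of $\omega$, so $|\psi_n'''|\le K/(|n-r|a_0)^3$.

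Consider the third difference
\begin{equation*}
\Delta f:=f(1-h)-3f(1)+3f(1+h)-f(1+2h).
\end{equation*}
For smooth $f$, we have $|\Delta f|\le h^3\sup|f'''|$. By \eqref{eq:psi}, $\Delta\psi=\psi(1-h)\ge h^2$. Let $\Psi:=\sum_n(-1)^np_n\psi_n$. Since $p_n\le p_r$ and $\sum_{n\ne r}|n-r|^{-3}<3$,
\begin{equation*}
|\Delta\Psi|\ge p_r\big(h^2-3Kh^3/a_0^3\big)\ge p_rh^2/2.
\end{equation*}
Hence, $|\Psi(y)|\ge p_rh^2/16$ at one of the four points $y$ used by $\Delta$. The number $\Psi(y)$ is an average of the values of $\Gamma$ at $a=a_0x$ and $b=y-ra$, so one of these values has $|\Gamma|\ge p_rh^2/16$. The offset $b$ is in the required range because $ra\le1/4$ and $h\le\varepsilon/64$. Finally, $p_r\ge1/(2q)$ and $h=\varepsilon^3/(64Kq^3)$.
\end{IEEEproof}

\begin{theorem}\label{thm:code}
There is an absolute constant $c$ with the following property. Let $Z\ge3$, $N\ge2Z$, $d_n=d$ for all $n$, and $\rho>1$. For every $C$, $\beta$, and $T$, each integer algorithm has regret at least
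\begin{equation*}
\varepsilon^8\exp\big(-c\sqrt{\ln Z\ln\ln Z}\big)\,R(\beta Z)
\end{equation*}
on some arrival sequence.
\end{theorem}

\begin{IEEEproof}
Let $z:=Z-1$ and $m:=\lceil\sqrt{\ln Z/\ln\ln Z}\,\rceil$. We may assume $z\ge2^m$. This fails for only finitely many $Z$, and those are covered by Theorem~\ref{thm:basic} and $R(\beta Z)\le\sqrt Z\,R(\beta)$ once $c$ is large. Take $q,k_0,\mathrm{Enc},Q_o$ from Lemma~\ref{lem:code}, and take $a,b,\Gamma$ from Lemma~\ref{lem:parity}. We apply Lemma~\ref{lem:block} with $\mathcal X$ the family of sets of size exactly $Z$.

This choice of $\mathcal X$ loses no generality. Any integer algorithm can be simulated by one that fills its first cache and evicts a service only to make room, always keeping a superset of the original cache. The simulation saves at least as much and installs no more after the first slot.

\emph{Step 1: The arrivals.} We use $z$ groups and one additional service, numbered $0$. The indices are the $k:=k_0L$ pairs $i=(o,l)$. Let $\alpha:=\varepsilon^2/16$. Under the label $(i,\sigma)$, a slot has one of three types, with rates measured in units of $s^*$.
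\begin{enumerate}
\item With probability $3/4-\alpha$, request service $0$ at rate $1$.
\item With probability $1/4$, request service $0$ at rate $1-\varepsilon$, and every service of a uniformly random group at rate $\varepsilon$.
\item With probability $\alpha$, sample $Q_o$, and choose signs $(\tau_j)_{j\in Q_o}$ uniformly subject to $\prod_j\tau_j=\sigma$. Request service $0$ at rate $b$, and every service $(j,y)$ with $j\in Q_o$ and $y_l=-\tau_j$ at rate $a$.
\end{enumerate}
The total rate of type 3 is at most $1+\varepsilon/2+2^{L-2}\varepsilon$. Thus, every type has total rate at most $1+(2^L-1)\varepsilon$. This equals $1+\varepsilon\le\rho$ if $L=1$, and it equals $2^L\le\rho$ if $L\ge2$. So the arrivals are admissible.

The function $\varphi$ is $D$-Lipschitz. Adding or replacing one service in group $j$ therefore changes the saving of a type 3 slot by at most $Ds^*a\le g/q$, and only if $j\in Q_o$. By Lemma~\ref{lem:code}, it changes the expected type 3 saving by at most
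\begin{equation}
4g/z. \label{eq:influence}
\end{equation}

\emph{Step 2: Reduction to proper caches.} Call a cache \emph{proper} if it consists of service $0$ and exactly one service from each group. Fix an order on each group. For $S\in\mathcal X$, let $S^\circ$ be the proper cache that takes from each group its first member in $S$, or its first member if $S$ misses the group. We claim that
\begin{equation}
f_{i,\sigma}(S)\le f_{i,\sigma}(S^\circ)=:\bar f_{i,\sigma}(S). \label{eq:proper}
\end{equation}
Let $e_0=1$ if $0\notin S$, and $e_0=0$ otherwise. Let $e_1$ be the number of groups that $S$ misses. Since $|S|=|S^\circ|$, we have $|S\setminus S^\circ|=|S^\circ\setminus S|=e_0+e_1$.

A proper cache saves $g$ in every slot of type 1 or 2. In type 1, $S$ saves $g(1-e_0)$. In type 2, $S$ saves at most $g(1-\varepsilon^2)$ when it misses the chosen group, by \eqref{eq:psi}. In type 3, $S$ saves no more than $S\cup S^\circ$, whose expected saving exceeds that of $S^\circ$ by at most $4g(e_0+e_1)/z$, by \eqref{eq:influence}. Altogether,
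\begin{align*}
&\frac{f_{i,\sigma}(S)-f_{i,\sigma}(S^\circ)}g\\
&\qquad\le-\Big(\frac34-\alpha\Big)e_0-\frac{\varepsilon^2e_1}{4z}+\frac{4\alpha(e_0+e_1)}z\le0,
\end{align*}
because $4\alpha=\varepsilon^2/4\le1/4$. This proves \eqref{eq:proper}.

\emph{Step 3: One installation gains little.} For $S,S'\in\mathcal X$, the proper caches $S^\circ$ and $S'^\circ$ differ in at most $|S\setminus S'|+|S'\setminus S|=2|S'\setminus S|$ groups. Only type 3 slots distinguish proper caches. By \eqref{eq:influence},
\begin{equation*}
\bar f_{i,\sigma}(S')-\bar f_{i,\sigma}(S)\le\frac{8\alpha g}z|S'\setminus S|\le\frac gZ|S'\setminus S|.
\end{equation*}
Thus, (ii) holds with $\kappa=g/Z$.

\emph{Step 4: The saving decodes the message.} Consider a proper cache $S$ that holds $(j,y^j)$ in group $j$. In a type 3 slot, condition on $Q_o$, and let $U$ count the $j\in Q_o$ with $\tau_jy^j_l=-1$. The saving is $g(1-\psi(b+Ua))$. The signs $\tau_jy^j_l$ are uniform subject to having product $\sigma\prod_{j\in Q_o}y^j_l$. Hence,
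\begin{equation*}
\Pr[U=n\mid Q_o]=p_n\Big(1+(-1)^n\sigma\prod_{j\in Q_o}y^j_l\Big).
\end{equation*}
With $f_0:=g-\alpha g\sum_np_n\psi(b+na)$, we obtain
\begin{equation}
f_{i,\sigma}(S)=f_0-\alpha g\Gamma\sigma\,\E\prod_{j\in Q_o}y^j_l. \label{eq:decode}
\end{equation}
Averaging \eqref{eq:decode} over $\sigma$ proves (i) with $\zeta=0$.

Given $u\in\{\pm1\}^k$, define a proper cache $S_u$ as follows. For each $l$, let $(y^j_l)_{j\in[z]}$ be the encoding of the message $(-\operatorname{sgn}(\Gamma)\,u_{o,l})_{o\in[k_0]}$. By Lemma~\ref{lem:code}, the product in \eqref{eq:decode} always equals $-\operatorname{sgn}(\Gamma)\,u_i$. So (iii) holds with
\begin{equation*}
\gamma=\alpha g|\Gamma|\ge\frac{c_0}{16}\,g\,\varepsilon^8z^{-7/m}.
\end{equation*}

\emph{Step 5: The regret.} By Lemma~\ref{lem:block}, the regret is at least
\begin{align*}
&\frac\gamma4\min\Big\{T,\sqrt{k_0LT\max\{1,\beta Z/g\}}\Big\}\\
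&\qquad\ge\frac\gamma{4g}\sqrt{\frac{k_0}{6Z}}\;R(\beta Z)\\
&\qquad\ge\frac{c_0}{64\sqrt{12}}\,\varepsilon^8z^{-7/m}(4m)^{-m/2}R(\beta Z).
\end{align*}
Here we used $L\ge\ell/3$, $k_0\le Z$, and $z\ge Z/2$. For our choice of $m$, both $(\ln z)/m$ and $m\ln(4m)$ are $O(\sqrt{\ln Z\ln\ln Z})$, which proves the theorem.
\end{IEEEproof}

To compare the bounds, fix $C$, $d$, $\beta>0$, and $W>s^*$. Let $N\ge2Z$ and $T\ge Z^2$. By Theorems~\ref{thm:int} and~\ref{thm:code}, the minimax regret of integer algorithms is $Z^{1-o(1)}\sqrt T$. By Theorem~\ref{thm:frac}, a fractional algorithm achieves $O(\sqrt{ZT})$ against the same benchmark. Consequently, every online method of turning FCR into an integer policy loses a factor $Z^{1/2-o(1)}$ in worst-case regret, even if it sees all past requests and has unlimited running time.

\section{Conclusion}
\label{section:conclusion}

We have sharpened the regret bound of \cite{fan2022} for joint service caching and routing and extended it to integer caches, with guarantees that stay bounded as the number of services grows. For equal forwarding latencies and $N\ge2Z$, the integer bound $R(\beta Z)$ is tight up to a constant when $\beta Z=O(g)$ or $Z=O(1)$. It is tight up to a factor $Z^{o(1)}$ whenever the overload factor is bounded away from one. Two gaps remain. We have not determined the $Z^{o(1)}$ factor, which comes from the code and its decoder. Also, when the server cannot be overloaded and $\beta Z$ is much larger than $g$, our bounds can differ by a factor of order $\sqrt Z$.

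\end{document}
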